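# The limits of row shrinkage in semi-parametric multiple-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variables in a multiple-index model are often selected by multiplying each row of an estimated basis matrix by a shrinkage factor. Wang, Xu and Zhu did this for group-wise minimum average variance estimation and proved selection consistency and root-$n$ consistency. We show how far these conclusions can be strengthened. For smooth models with bounded predictors, an index density bounded below, constant error variance and at most three indices, we find the limit law of their estimator. We identify the coefficient patterns for which it has the oracle property under every design. For the other patterns, given enough irrelevant predictors, its asymptotic risk can be arbitrarily larger than that of the unpenalized estimator, although it selects the right variables. For normal errors and generic coefficients, we prove a matching lower bound for all regular row-shrinkage procedures, and a second bound that needs no regularity. We also replace the known sufficient condition on the penalty by four sharp thresholds.

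## 1. Introduction

Consider a real response $Y$ and a predictor vector $V\in\mathbb R^p$ whose coordinates fall into $g$ known groups. The group-wise multiple-index model is

$$
Y=G(B^{*\top}V)+\varepsilon,\qquad B^*=\bigoplus_{l=1}^gB_l^*,\qquad E(\varepsilon\mid V)=0. \tag{1.1}
$$

Here $G$ is unknown and $B_l^*$ is a $p_l\times d_l$ matrix with $d_l\ge1$ orthonormal columns. A predictor is relevant if its row of $B^*$ is nonzero. We write $q_l$ for the number of relevant predictors in group $l$, and put $d=\sum d_l<p$ and $q=\sum q_l$.

The column space of $B^*$ can be estimated by minimum average variance estimation (MAVE; Xia *et al.* [17]), which Li, Li and Zhu [9] adapted to groups. Root-$n$ theory for methods of this type, with $d\le3$, is due to Xia [15, 16]. To make an estimated basis sparse, one can multiply each row by a scalar and penalize the scalars, as in the garrote of Breiman [3]. Ni, Cook and Tsai [10] and Bondell and Li [2] did so for inverse regression, and Wang, Xu and Zhu [14] for group-wise MAVE. With bandwidth $h$ and penalty $\lambda_n$, the last authors proved selection consistency and root-$n$ consistency when

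$$
\lambda_n\to\infty,\qquad \lambda_n=o(n^{1/2}h^2). \tag{1.2}
$$

They related their estimator to the adaptive LASSO and left its limit law aside.

In linear regression the adaptive LASSO has the oracle property: it is as efficient as if the relevant variables were known (Zou [19]). In dimension reduction, Chen, Zou and Cook [5] obtained an oracle property by penalizing a freely varying basis. To our knowledge, it has not been determined when row shrinkage has this property, or whether (1.2) is needed.

A small example shows the obstacle. Take $g=1$, $p=6$, $d=2$, and let $B^*$ have the columns

$$
3^{-1/2}(1,1,1,0,0,0)^\top\quad\text{and}\quad 3^{-1/2}(0,1,-1,1,0,0)^\top .
$$

If $r_1,\dots,r_4$ are the first four rows of an initial estimate, the cross-ratio

$$
\frac{\det(r_1,r_2)\det(r_3,r_4)}{\det(r_1,r_3)\det(r_2,r_4)}
$$

is unchanged by rescaling rows or changing the basis. Its error therefore survives shrinkage. In the unpenalized fit, that error is partly offset by errors in the last two rows, and selection removes the offset. Under the design of Example 3.1, with correlation $\rho$, the asymptotic risks in the information metric are as follows.

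| MAVE | Oracle | Shrinkage MAVE |
|---|---|---|
| $8$ | $4$ | $4+\rho^2/(1-\rho^2)$ |

This loss occurs at a fixed distribution, with the correct variables selected. It is thus distinct from the loss of sparse estimators under drifting parameters (Leeb and Pötscher [8]).

The paper makes three contributions. The results on MAVE use conditions (A1)–(A6) of the Appendix, which include bounded predictors, an index density bounded below, constant error variance and $d\le3$.

1. We derive the limit law of shrinkage group-wise MAVE and a sharp bound on its excess risk over the oracle. The bound is proportional to an explicit integer, which for generic coefficients is $\sum_l(d_l-1)(q_l-d_l-1)_+$.
2. For normal errors and generic coefficients, no regular row-shrinkage procedure has smaller risk. When the excess is positive, no initial estimator with finite local maximal risk can lead to the oracle property.
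3. We find the penalty thresholds $n^{1/2}h^2$, $n^{1/2}h$, $n^{1/2}$ and $nh^2$. They govern, in that order, root-$n$ consistency of the basis, of the subspace uniformly, of the subspace pointwise, and consistency of selection.

Section 2 describes the estimator and states the results. Section 3 gives the extremal examples and Section 4 discusses their scope. Conditions and proofs are in the Appendix.

## 2. Methodology

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\mathcal T$ for the set of relevant predictors. Choose a block diagonal $A^*$ such that $(B^*,A^*)$ is orthogonal, and put

$$
Z=B^{*\top}V,\quad W=A^{*\top}V,\quad \eta(z)=E(W\mid Z=z),\quad U=W-\eta(Z),\quad \Sigma(z)=\operatorname{cov}(W\mid Z=z).
$$

Let $\Theta$ be the space of block diagonal $(p-d)\times d$ matrices. Its dimension is $m=\sum d_l(p_l-d_l)$. The column space of a block diagonal $B$ has the coordinate

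$$
\theta(B)=A^{*\top}B\,(B^{*\top}B)^{-1}\in\Theta,
$$

meaning that it is spanned by $B^*+A^*\theta(B)$. If the inverse does not exist, every norm of $\theta(B)$ is taken to be infinite.

### 2.1. A short review

Let $(V_j,Y_j)$, $j\le n$, be a random sample. Given a block diagonal $\tilde B$ with orthonormal columns, take weights $w_{ij}\propto K\{\tilde B^\top(V_j-V_i)/h\}$ with $\sum_jw_{ij}=1$. Let $(a_i,b_i)$ be the weighted least squares coefficients of $Y_j$ on $1$ and $\tilde B^\top(V_j-V_i)$, and set

$$
\operatorname{RSS}(B)=\sum_{i,j}w_{ij}\{Y_j-a_i-b_i^\top B^\top(V_j-V_i)\}^2 .
$$

The group-wise MAVE estimator is a *fixed point* of the alternating algorithm: $\tilde B$ itself minimizes RSS over block diagonal matrices. Rotations within groups affect nothing below, so we take $B^{*\top}\tilde B$ symmetric and positive definite.

The shrinkage estimator of [14] is $\hat B=\operatorname{diag}(\hat\alpha)\tilde B$, where $\hat\alpha\in\mathbb R^p$ minimizes

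$$
\operatorname{RSS}\{\operatorname{diag}(\alpha)\tilde B\}+\lambda_n\sum_s|\alpha_s|. \tag{2.1}
$$

Their BIC chooses the penalty by minimizing $\log\operatorname{RSS}(\hat B)+n^{-1}\log n\sum_ld_l\hat q_l$, where $\hat q_l$ counts the selected predictors in group $l$.

### 2.2. The geometry of row shrinkage

**Definition 2.1.** A *row-shrinkage estimator* is a matrix $\operatorname{diag}(\alpha)\check B$, where $\check B$ is any block diagonal initial estimator and $\alpha$ is any random vector with $P(\alpha_s=0\text{ for all }s\notin\mathcal T)\to1$.

We give $\Theta$ the information inner product

$$
\langle\theta,\theta'\rangle=\sigma^{-2}E\{\nabla G(Z)^\top\theta^\top\Sigma(Z)\theta'\nabla G(Z)\},\qquad \sigma^2=E\varepsilon^2,
$$

with norm $\|\cdot\|$. This norm measures the first-order change in the regression function that a change of link cannot absorb. Let $\kappa$ be the condition number of $\|\cdot\|^2$ relative to $|\cdot|^2$. The asymptotic risk of an estimator $B_n$ is

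$$
R(B_n)=\lim_{b\to\infty}\liminf_{n\to\infty}E\min\{n\|\theta(B_n)\|^2,b\}.
$$

The subspaces that involve only relevant predictors correspond to

$$
\Theta_0=\{\theta:A^*\theta\text{ has zero rows outside }\mathcal T\},\qquad \dim\Theta_0=m_0=\sum_l d_l(q_l-d_l).
$$

Deleting the irrelevant rows is the Frobenius projection $\pi:\Theta\to\Theta_0$. Small rescalings of the relevant rows move $\theta$ within the range $\mathcal D\subset\Theta_0$ of

$$
\mathcal L\gamma=A^{*\top}\operatorname{diag}(\gamma)B^*,\qquad\gamma\in\mathbb R^{\mathcal T},
$$

where $\gamma$ is extended by zero outside $\mathcal T$.

Join $s,s'\in\mathcal T$ when $(B^*B^{*\top})_{ss'}\neq0$, and call the connected sets of this graph *components*. Let group $l$ contain $c_l$ components. Now $\mathcal L\gamma=0$ exactly when $\operatorname{diag}(\gamma)$ commutes with $B^*B^{*\top}$, that is, when $\gamma$ is constant on components. Hence the number of directions in $\Theta_0$ that rescaling misses is

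$$
k=m_0-\dim\mathcal D=\sum_l\{(d_l-1)(q_l-d_l-1)+c_l-1\}. \tag{2.2}
$$

This is the classical dimension count for torus orbits in a Grassmannian (Gelfand *et al.* [6]). The $l$th term vanishes exactly when $d_l=1$, or $q_l=d_l$, or both $q_l=d_l+1$ and $c_l=1$.

We call $B^*$ *generic* if $c_l=1$ whenever $q_l>d_l$. This holds for almost every $B^*$ with a given set $\mathcal T$.

Let $P_0$ and $P_{\mathcal D}$ be the $\langle\cdot,\cdot\rangle$-orthogonal projections onto $\Theta_0$ and $\mathcal D$. Put

$$
\theta^\perp=\theta-P_0\theta,\qquad \Lambda=(P_0-P_{\mathcal D})\pi .
$$

Define $\xi_n\in\Theta$ by

$$
\langle\xi_n,\theta\rangle=\sigma^{-2}n^{-1/2}\sum_j\varepsilon_jU_j^\top\theta\,\nabla G(Z_j).
$$

It converges in law to a standard normal element $\xi$ of $(\Theta,\|\cdot\|)$. Lemma A.1 gives $\sqrt n\,\theta(\tilde B)=\xi_n+o_P(1)$, so $R(\tilde B)=m$.

An estimator has the *oracle property* if $\sqrt n\,\theta(B_n)=P_0\xi_n+o_P(1)$, in which case its risk is $m_0$. Our central quantity is

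$$
\mathcal E=E\|\Lambda\xi^\perp\|^2 .
$$

### 2.3. Asymptotic theory

Let $\mu(v)=G(B^{*\top}v)$ and $e_s=E\{\partial_s\mu(V)\}^2$. For $s\in\mathcal T$, let $\tau_s>0$ be the average of $e_{s'}$ over the component containing $s$. With $\dot\eta$ the Jacobian of $\eta$, write

$$
D_\gamma=B^{*\top}\operatorname{diag}(\gamma)B^*,\qquad \mathcal C(\theta,D)=E\{(\theta\nabla G)^\top\dot\eta(Z)\,D\nabla G\}.
$$

Define $\beta\in\mathcal D$ by

$$
4\sigma^2\langle\mathcal L\gamma,\beta\rangle=\sum_{s\in\mathcal T}\gamma_s(1-e_s/\tau_s)-\mathcal C(\mathcal L\gamma,D_{1/\tau})\qquad\text{for all }\gamma. \tag{2.3}
$$

The right side vanishes on $\ker\mathcal L$, so $\beta$ is well defined. If $\eta$ is constant, then $\beta\ne0$ unless $e_s$ is constant on every component.

**Theorem 2.1.** *Assume (A1)–(A6). If $\lambda_n\to\infty$ and $\lambda_n=o(nh^2)$, then $\hat B$ selects exactly $\mathcal T$ with probability tending to one, and*

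$$
\sqrt n\,\theta(\hat B)=P_0\xi_n+\Lambda\xi_n^\perp-\frac{\lambda_n}{\sqrt n}\{\beta+o_P(1)\}+o_P(1). \tag{2.4}
$$

*With the BIC penalty, both conclusions hold with the third term deleted.*

Under (1.2), or with the BIC, the limit is therefore the oracle limit plus an independent normal error, and

$$
R(\hat B)=m_0+\mathcal E.
$$

The next result determines how large $\mathcal E$ can be.

**Theorem 2.2.** *Assume (A1)–(A4).*

1. *We have $\mathcal E\le k(\kappa-1)^2/(4\kappa)$.*
2. *Fix $B^*$ with $k>0$ and $p_l-q_l\ge q_l-d_l$ for all $l$. For every $\kappa\ge1$, some model with this $B^*$ attains equality.*
3. *Suppose that $g=1$, $\Sigma$ is constant, $2\le d\le q-2$, and any $d$ relevant rows of $B^*$ are linearly independent. Then $\mathcal E=0$ if and only if the relevant and irrelevant predictors are uncorrelated given $Z$.*

In part 3, the oracle property holds only when simply deleting the irrelevant rows of $\tilde B$ already achieves it.

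**Corollary 2.1.** *Fix $B^*$ with $d\le3$ and an irrelevant predictor in every group. Tune $\hat B$ by (1.2) or by the BIC. It has the oracle property in every model with this $B^*$ satisfying (A1)–(A6) if and only if $k=0$.*

We now ask whether another penalty or initial estimator could do better. Let $\varepsilon$ be normal and independent of $V$. For $\delta\in\Theta$, let $P_{n,\delta}$ be the law of the sample when the regression function is changed to

$$
v\mapsto G\{x-n^{-1/2}\delta^\top\eta(x)\},\qquad x=(B^*+n^{-1/2}A^*\delta)^\top v .
$$

This is again a group-wise multiple-index model, with coordinate $\delta/\sqrt n$.

An estimator $B_n$ is *regular* if $\sqrt n\,\theta(B_n)-\delta$ has, under $P_{n,\delta}$, a limit law free of $\delta\in\Theta$. It is *regular along $\Theta_0$* if this holds for $\delta\in\Theta_0$. Its *local maximal risk* is

$$
M(B_n)=\sup_{\delta\in\Theta}\lim_{b\to\infty}\limsup_{n\to\infty}E_{n,\delta}\min\{\|\sqrt n\,\theta(B_n)-\delta\|^2,b\}.
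$$

With $\bar\Phi$ the standard normal tail, put

$$
\psi(M)=\bar\Phi\bigl[\sqrt M+2+\{2\log(1+\sqrt M)\}^{1/2}\bigr].
$$

Thus $\psi(M)=e^{-\{1+o(1)\}M/2}$ as $M\to\infty$.

**Theorem 2.3.** *Assume (A1)–(A3), with $d$ arbitrary and $\varepsilon\sim N(0,\sigma^2)$ independent of $V$. Let $B^*$ be generic with $k>0$, and let $B_n=\operatorname{diag}(\alpha)\check B$ be any row-shrinkage estimator.*

1. *If $\check B$ is regular, then $R(B_n)\ge k+\mathcal E$. If in addition $B_n$ is regular along $\Theta_0$, then $R(B_n)\ge m_0+\mathcal E$.*
2. *If $M=M(\check B)<\infty$, then $R(B_n)\ge(1+\mathcal E/k)\,\psi(M)$. If in addition $\mathcal E>0$, then $B_n$ does not have the oracle property.*

The factors $\alpha$ may even depend on the true parameter. The following result shows that the bounds are sharp.

**Proposition 2.1.** *Assume (A1)–(A6), with normal errors independent of $V$.*

1. *The estimator $\tilde B$ is regular, and $\hat B$, tuned by (1.2) or the BIC, is regular along $\Theta_0$. Hence the bound $m_0+\mathcal E$ is attained.*
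2. *Let $B^\circ$ minimize RSS over block diagonal matrices supported on the rows selected with $\lambda_n=\log n$. Then $B^\circ$ has the oracle property.*
3. *For every $r>0$ there is a row-shrinkage estimator with*
$$
M(\check B)\le(r+\sqrt m)^2,\qquad R(B_n)\le m_0+\frac{(\kappa-1)^2}{4\kappa}E(\|\xi^\perp\|-r)_+^2 .
$$

Consider the extremal models of Theorem 2.2, with $B^*$ generic and $d\le3$, as $\kappa\to\infty$. To keep the risk of row shrinkage bounded, the initial estimator must have local maximal risk at least $\{2-o(1)\}\log\kappa$, and $\{2+o(1)\}\log\kappa$ suffices. For MAVE this quantity equals $m$ at every $\kappa$.

Our last theorem concerns the penalty. Put $t_n=\lambda_n/(2nh^2)$ and $\tau_*=\min_s\tau_s$.

**Theorem 2.4.** *Assume (A1)–(A6) and $\lambda_n\to\infty$.*

1. *Basis: $\hat B=B^*+O_P(n^{-1/2})$ if and only if $\lambda_n=O(n^{1/2}h^2)$.*
2. *Subspace, uniformly: let $(B^*,A^*)$ vary with $n$, while the law of $(Z,W,Y)$ is fixed and the nonzero rows of $B^*$ stay bounded away from zero. If $t_n\to0$, selection is consistent and*
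$$
\theta(\hat B)=O_P\{n^{-1/2}+\lambda_n/(nh)\}.
$$
*The order $\lambda_n/(nh)$ is attained in an example with $d=2$ and $p=3$.*
3. *Subspace, pointwise: if $t_n\to0$ and $\beta\ne0$, then $\theta(\hat B)=O_P(n^{-1/2})$ if and only if $\lambda_n=O(n^{1/2})$.*
4. *Selection: if $t_n\to t\in[0,\infty]$, then*
$$
\hat\alpha_s\to_P(1-t/\tau_s)_+,\qquad s\in\mathcal T .
$$
*Selection is consistent if $t<\tau_*$. For all but finitely many $t>\tau_*$, a relevant predictor is dropped with probability tending to one.*

**Remarks.**

1. Condition (1.2) is sharp for the basis, up to replacing $o$ by $O$. Its factor $h^2$ comes from a common rescaling of each component, which leaves the true subspace unchanged. The limit law of the estimated subspace is the same throughout $1\ll\lambda_n\ll n^{1/2}$.
2. On the scale $nh^2$, the estimator acts like the group garrote of Yuan and Lin [18], with the components as groups. A strong predictor is shrunk as fast as a weak one in the same component.
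3. Among the simulation models in [14], only Case 2 of their Example 3.2 has $k>0$. There $k=2$.

## 3. Examples

**Example 3.1 (the largest excess risk).** Fix $B^*$. Choose $A^*$ so that $W$ consists of $W^{(1)}$, formed from relevant predictors, and the vector $W^{(2)}$ of irrelevant predictors. Let the coordinates of $Z$, $W^{(1)}$ and an auxiliary vector $X$ be independent and uniform on $[-\sqrt3,\sqrt3]$. For a block diagonal $F$ of operator norm below one, set

$$
W^{(2)}=F^\top W^{(1)}+(I-F^\top F)^{1/2}X,\qquad G(z)=|z|^2/2,
$$

and take independent normal errors. Conditions (A1)–(A4) hold, and $E\nabla G\nabla G^\top=I$. Splitting $\theta$ in the same way as $W$,

$$
\sigma^2\|\theta\|^2=|\theta^{(1)}|^2+|\theta^{(2)}|^2+2\operatorname{tr}(\theta^{(1)\top}F\theta^{(2)}).
$$

The orthogonal complement of $\Theta_0=\{\theta^{(2)}=0\}$ consists of the pairs $(-Fy,y)$ with $y$ block diagonal. Hence

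$$
\mathcal E=0\quad\Longleftrightarrow\quad (Fy,0)\in\mathcal D\text{ for all such }y. \tag{3.1}
$$

If $p_l-q_l\ge q_l-d_l$ for all $l$, take $F_l=\rho(I,0)$ with $0\le\rho<1$. Then $\pi\xi^\perp$ is $\rho(1-\rho^2)^{-1/2}$ times a standard normal element of $\Theta_0$. When $k>0$ we have $\kappa=(1+\rho)/(1-\rho)$, and

$$
\mathcal E=\frac{k\rho^2}{1-\rho^2}=\frac{k(\kappa-1)^2}{4\kappa}. \tag{3.2}
$$

The illustration in Section 1 has $(m,m_0,k)=(8,4,1)$. There, shrinkage is worse than no selection as soon as $\rho^2>4/5$.

**Example 3.2 (two nearly separate components).** Let $g=1$, $d=2$ and $p=q=3$. Take $G(z)=|z|^2/2$, with $Z_1,Z_2,W$ independent and uniform on $[-\sqrt3,\sqrt3]$ and independent normal errors. Put

$$
(B^*,A^*)=\frac1{\sqrt2}\begin{pmatrix}1&-\sin h&\cos h\\-1&-\sin h&\cos h\\0&\sqrt2\cos h&\sqrt2\sin h\end{pmatrix}.
$$

Every row of $B^*$ has length at least $2^{-1/2}$, and the three predictors split into two components in the limit. The Appendix shows that, for $1\ll\lambda_n\ll nh^2$,

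$$
|\theta(\hat B)|=\{1+o_P(1)\}\frac{\lambda_n}{10\,nh}+O_P(n^{-1/2}). \tag{3.3}
$$

Root-$n$ consistency thus fails for $\lambda_n\gg n^{1/2}h$, although no predictor is weak.

## 4. Discussion

Under the conditions of Theorem 2.3 and Proposition 2.1, shrinkage group-wise MAVE is optimal among regular row-shrinkage procedures. Its excess risk comes from allowing only one factor per row, so replacing the LASSO by SCAD or MCP cannot remove it. One further least squares step on the selected rows does.

Our conditions and those of [14] are not nested. We need less smoothness of the link and derive the root-$n$ rate of $\tilde B$, but we restrict the design and the error variance. The proofs of Theorems 2.1 and 2.4 use the MAVE fit only through Lemmas A.1 and A.2. We have not treated growing $p$, or the lower bound at nongeneric $B^*$.

## Appendix

The regularity conditions are as follows.

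- **(A1)** $V$ is bounded. The index $Z$ lies in a compact convex set $\mathcal Z$ with nonempty interior, on which it has a continuous positive density.
- **(A2)** $\eta$ extends to a $C^2$ function on $\mathbb R^d$, and $\Sigma$ is continuous and positive definite on $\mathcal Z$.
- **(A3)** $G\in C^2(\mathbb R^d)$, and the $g$ diagonal blocks of $E\nabla G\nabla G^\top$ are positive definite.
- **(A4)** $E(\varepsilon^2\mid V)=\sigma^2>0$, and $E(\varepsilon^4\mid V)$ is bounded.
- **(A5)** $K$ is the standard Gaussian density, $d\le3$, and $h\asymp n^{-1/(d+4)}$.
- **(A6)** With probability tending to one $\tilde B$ is a fixed point, and $\theta(\tilde B)=o_P(h)$.

By (A2) and (A3), $\|\cdot\|$ is a norm. With $N=nh^d$, condition (A5) gives

$$
N\asymp h^{-4},\qquad h^4\ll n^{-1/2}\ll h^2 .
$$

We write $\tilde\theta=\theta(\tilde B)$ and $\Pi$ for taking the block diagonal part. The letter $C$ denotes constants.

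The first two lemmas are group-wise versions of expansions due to Xia [15, 16] and Wang and Xia [13]. We prove them because we need their exact form.

**Lemma A.1.** *Under (A1)–(A5), a fixed point with $|\theta|\le h^2$ exists with probability tending to one. Under (A6) as well, $\sqrt n\,\tilde\theta=\xi_n+o_P(1)$.*

*Proof.* Compute the weights and local fits at $B(\theta)=(B^*+A^*\theta)(I+\theta^\top\theta)^{-1/2}$. For responses $y=(y_j)$, write the slope of the $i$th local fit as $L_iy=\sum_j\ell_{ij}y_j$. Let $c_{ij}$ be $w_{ij}$ times the residual of $W_j$ in that fit, and put $C_iy=\sum_jc_{ij}y_j$. The operator $C_i$ annihilates affine functions of $B(\theta)^\top V_j$.

The gradient of RSS, multiplied on the left by $B(\theta)^\top$, vanishes by the local normal equations. Since $(B(\theta),A^*)$ is nonsingular, $B(\theta)$ is a fixed point exactly when

$$
S(\theta):=n^{-1}\Pi\sum_i(C_iY)(L_iY)^\top=0 .
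$$

*Step I: the weights.* Let $u_{ij}=(Z_j-Z_i)/h$ and $\varphi_{ij}=N^{-1}e^{-|u_{ij}|}$. Suppose $|\phi(u,w)|\le Ce^{-|u|}$. By Bernstein's inequality given observation $i$ and a union bound, $N^{-1}\sum_j\phi(u_{ij},W_j)$ is within $o_P(1)$ of its conditional mean, uniformly in $i$.

By convexity, $(\mathcal Z-z)/h$ contains a ball of fixed radius within a fixed distance of the origin, for every $z\in\mathcal Z$. We may therefore work on an event, determined by the $Z_j$ and of probability tending to one, on which

$$
\sum_j\varphi_{ij}\le C,\qquad N^{-1}\sum_jK(u_{ij})\binom1{u_{ij}}\binom1{u_{ij}}^{\!\top}\succeq C^{-1}I\qquad\text{for all }i.
$$

Moving from $0$ to $\theta$ changes the scaled index differences by $O(|\theta|/h)$. So the local designs remain uniformly nonsingular on a ball $|\theta|\le c_0h$. On that ball, for derivatives in $\theta$ of any fixed order $r$ and any fixed $a$,

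$$
(1+|u_{ij}|)^a\bigl(|\partial^rw_{ij}|+|\partial^rc_{ij}|+h|\partial^r\ell_{ij}|\bigr)\le Ch^{-r}\varphi_{ij}. \tag{A.1}
$$

Call $i$ *interior* if $Z_i$ is at least $\sqrt h$ from the boundary of $\mathcal Z$. All but $o_P(n)$ indices are interior. At $\theta=0$, uniformly over interior $i$, the weighted mean and covariance of $(u_{ij},W_j)$ are within $o_P(1)$ of $(0,\eta(Z_i))$ and $I\oplus\Sigma(Z_i)$. Also $\sum_jw_{ji}=1+o_P(1)$.

We use the following consequence of the Sobolev embedding, applied after rescaling the ball by $h$. Expectations are conditional on the $V_j$. If a smooth random function $\Psi$ satisfies $E|\partial^r\Psi(\theta)|^2\le C_rh^{-2r}a_n^2$ on the ball for every $r$, then

$$
E\sup_\theta\bigl(|\Psi|^2+h^2|\partial\Psi|^2\bigr)\le Ca_n^2. \tag{A.2}
$$

*Step II: linearization.* Write $Y_j=\mu_j+\varepsilon_j$ and $S=S_0+S_1+S_2+S_3$. Here $S_0$ is free of the errors, $S_1$ is linear in them, $S_2$ is the centered quadratic part, and

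$$
S_3=\sigma^2n^{-1}\Pi\sum_{i,j}c_{ij}\ell_{ij}^\top .
$$

Both $C_i$ and $L_i$ annihilate constants. So (A.1) gives $|\partial^rC_i\mu|\le Ch^{1-r}$ and $|\partial^rL_i\mu|\le Ch^{-r}$. Thus $S_1=n^{-1}\sum_j\varepsilon_j\Xi_j$, where

$$
\Xi_j=\Pi\sum_i\{c_{ij}(L_i\mu)^\top+(C_i\mu)\ell_{ij}^\top\},\qquad|\partial^r\Xi_j|\le Ch^{-r}.
$$

Hence (A.2) applies to $S_1$ with $a_n=n^{-1/2}$.

The squared coefficients of $S_2$ sum to at most

$$
\frac{C}{n^2h^2}\sum_{j,j'}\Bigl(\sum_i\varphi_{ij}\varphi_{ij'}\Bigr)^2\le\frac C{nNh^2}.
$$

The same calculation holds for its derivatives, so (A.2) applies with $a_n=hn^{-1/2}$. Also $|\partial S_3|\le C/(Nh^2)$. The derivatives of $S_1$, $S_2$ and $S_3$ are therefore uniformly $o_P(1)$.

For $S_0$, let $r_{ij}=\mu_j-\mu_i-\nabla G(Z_i)^\top(Z_j-Z_i)$, so that $|r_{ij}|\le Ch^2|u_{ij}|^2$. Since $Z_j+\theta^\top W_j$ is a linear function of $B(\theta)^\top V_j$,

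$$
C_i\mu=-\Bigl(\sum_jc_{ij}W_j^\top\Bigr)\theta\,\nabla G(Z_i)+\sum_jc_{ij}r_{ij}.
$$

The last sum is $O(h^2)$, with derivative $O(h)$. The matrix in parentheses is bounded, and for interior $i$ it equals $\Sigma(Z_i)+o_P(1)+O(|\theta|/h)$. Moreover $L_i\mu=\nabla G(Z_i)+O(h+|\theta|/h)$. With the invertible operator $\mathcal I\theta=\Pi E(\Sigma\,\theta\,\nabla G\nabla G^\top)$, we obtain uniformly on the ball

$$
S(\theta)=S(0)-\mathcal I\theta+|\theta|\{o_P(1)+O(|\theta|/h)\}. \tag{A.3}
$$

*Step III: the value at zero.* At $\theta=0$, each $c_{ij}$ is linear in $W_1,\dots,W_n$, with coefficients depending only on $Z_1,\dots,Z_n$. Split $W_j=\eta(Z_j)+U_j$.

Local residuals of $\eta$ are $O\{h^2(1+|u_{ij}|)^2\}$. They contribute $O(h^4)$ to $S_0(0)$ and $O(h/N)$ to $S_3(0)$. The $U_j$ are conditionally independent and centered, and their coefficients in $S_0(0)+S_3(0)$ are $O(h^2/n)$. Hence $S_0(0)+S_2(0)+S_3(0)=o_P(n^{-1/2})$.

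Next, $\Xi_j(0)$ is bounded. By Step I and $C_i\mu=O(h^2)$, it equals $\Pi U_j\nabla G(Z_j)^\top+o_P(1)$ uniformly over interior $j$. A conditional variance calculation gives $\sqrt n\,S(0)=\mathcal I\xi_n+o_P(1)$.

By (A.3), the map $\theta\mapsto\theta+\mathcal I^{-1}S(\theta)$ sends $\{|\theta|\le h^2\}$ into itself with probability tending to one. Brouwer's theorem gives a root of $S$. Substituting $\tilde\theta$ in (A.3) gives the expansion. ∎

At a fixed point, $\operatorname{RSS}(\tilde B-\Delta)=\operatorname{RSS}(\tilde B)+nQ(\Delta)$ for block diagonal $\Delta$. Here $Q(\Delta)=Q(\Delta,\Delta)$ and

$$
Q(\Delta,\Delta')=n^{-1}\sum_{i,j}w_{ij}\{(V_j-V_i)^\top\Delta b_i\}\{(V_j-V_i)^\top\Delta'b_i\}.
$$

If $\Delta=B^*D+A^*\vartheta$, we call $(D,\vartheta)$ the *coordinates* of $\Delta$.

**Lemma A.2.** *Under (A1)–(A6), $\hat\sigma^2:=\operatorname{RSS}(\tilde B)/n\to_P\sigma^2$. Moreover, uniformly in $\Delta$ and $\Delta'$,*

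$$
\begin{aligned}
Q(\Delta,\Delta')={}&2\sigma^2\langle\vartheta,\vartheta'\rangle+h^2\bigl[E\{(D\nabla G)^\top D'\nabla G\}+\mathcal C(\vartheta,D')+\mathcal C(\vartheta',D)\bigr]\\
&+o_P(1)\bigl(|\vartheta||\vartheta'|+h^2|\Delta||\Delta'|\bigr).
\end{aligned}
$$

*In particular, with probability tending to one,*

$$
Q(\Delta)\ge C^{-1}(|\vartheta|^2+h^2|\Delta|^2),\qquad|Q(\Delta,\Delta')|\le C(|\vartheta||\vartheta'|+h^2|\Delta||\Delta'|). \tag{A.4}
$$

*Proof.* Apply (A.2) to $L_i\varepsilon$ with $a_n^2=1/(Nh^2)$. Together with the expansion of $L_i\mu$, this gives

$$
n^{-1}\sum_i|b_i-\nabla G(Z_i)|^2=O_P(h^2). \tag{A.5}
$$

We have $(V_j-V_i)^\top\Delta=hu_{ij}^\top D+(W_j-W_i)^\top\vartheta$. So $Q$ involves three weighted second moments of $(u_{ij},W_j-W_i)$, which we denote by $\Omega_i^{uu}$, $\Omega_i^{ww}$ and $\Omega_i^{wu}$. All three are bounded. Since $\tilde\theta=o_P(h^2)$, computing them at $\theta=0$ changes them by $o_P(h)$, which is negligible.

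For interior $i$, these moments are within $o_P(1)$ of $I$, of $\Sigma(Z_i)+U_iU_i^\top$ and of $0$, respectively. With (A.5), this gives the two terms not involving $\mathcal C$.

The mixed terms carry a factor $h$. By (A.5), the Cauchy–Schwarz inequality and $n^{-1}\sum_i|\Omega_i^{wu}|^2=o_P(1)$, replacing $b_i$ by $\nabla G(Z_i)$ changes their coefficients by $o_P(h^2)$. Next,

$$
\Omega_i^{wu}=h\,\dot\eta(Z_i)\,\Omega_i^{uu}+O(h^2)+\sum_jw_{ij}(U_j-U_i)u_{ij}^\top .
$$

The first term produces $\mathcal C$. After averaging over $i$, the last is a linear form in the $U_j$ whose coefficients are $O(1/n)$ and depend only on the $Z_j$. It is therefore $O_P(n^{-1/2})=o_P(h)$. This proves the expansion, and (A.4) follows from (A2) and (A3).

Finally, apply (A.2) to $\sum_jw_{ij}\varepsilon_j$ with $a_n^2=1/N$. With (A.5), this shows that the local residuals differ from $\varepsilon_j$ by $o_P(1)$ in weighted mean square. Since $n^{-1}\sum_j\varepsilon_j^2\sum_iw_{ij}\to_P\sigma^2$, the claim about $\hat\sigma^2$ follows. ∎

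**Proof of Theorem 2.1.** The criterion has two scales of curvature, as observed in [14], where the mixed-rates theory of Radchenko [11] is used. We solve its optimality conditions directly. Steps I and II need only $\lambda_n\to\infty$ and $\limsup t_n<\tau_*$.

*Step I: a candidate solution.* For $\gamma\in\mathbb R^{\mathcal T}$, let $\Delta_\gamma=\operatorname{diag}(\gamma)\tilde B$. Its coordinates are $(D_\gamma,\mathcal L\gamma)+O_P(n^{-1/2})|\gamma|$. Let $\Delta_0$ be $\tilde B$ with its relevant rows set to zero. Its coordinates are $(0,(1-\pi)\tilde\theta+O_P(n^{-1}))$.

Define $H$ by $\gamma^\top H\gamma'=Q(\Delta_\gamma,\Delta_{\gamma'})$. Split $\mathbb R^{\mathcal T}$ into $\ker\mathcal L$ and its Euclidean complement. Since $n^{-1/2}=o(h^2)$, Lemma A.2 gives

$$
H=\begin{pmatrix}h^2H_{11}&h^2H_{12}\\h^2H_{21}&H_{22}\end{pmatrix}.
$$

Each $H_{ab}$ converges in probability, and the limits of $H_{11}$ and $H_{22}$ are positive definite. If $\gamma\in\ker\mathcal L$, then $\operatorname{diag}(\gamma)$ commutes with $B^*B^{*\top}$, so

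$$
E\{(D_\gamma\nabla G)^\top D_{\gamma'}\nabla G\}=\sum_se_s\gamma_s\gamma'_s. \tag{A.6}
$$

Let $x$ solve $Hx=\mathbf 1$. In the unknowns $(h^2x_1,x_2)$, this system has an invertible triangular limit. Its first block row with (A.6), and its second with (2.3), give

$$
h^2x\to_P(1/\tau_s)_{s\in\mathcal T},\qquad\mathcal Lx\to_P2\beta .
$$

Let $y$ solve $\gamma^\top Hy=Q(\Delta_\gamma,\Delta_0)$ for all $\gamma$. By (A.4), the two blocks of the right side are $O_P(h^2n^{-1/2})$ and $O_P(n^{-1/2})$. Dividing the first block row by $h^2$ shows that $y=O_P(n^{-1/2})$. The second block row then gives

$$
\mathcal Ly=P_{\mathcal D}(1-\pi)\tilde\theta+o_P(n^{-1/2}).
$$

Set $\hat\gamma=\lambda_nx/(2n)-y$ and $\hat\Delta=\Delta_{\hat\gamma}+\Delta_0$, with coordinates $(\hat D,\hat\vartheta)$. Then

$$
\hat\gamma_s=t_n\{1/\tau_s+o_P(1)\}+O_P(n^{-1/2}), \tag{A.7}
$$

$$
\hat\vartheta=(1-P_{\mathcal D})(1-\pi)\tilde\theta+\frac{\lambda_n}n\beta+o_P\Bigl(n^{-1/2}+\frac{\lambda_n}n\Bigr). \tag{A.8}
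$$

*Step II: optimality.* Take $\alpha_s=1-\hat\gamma_s$ on $\mathcal T$ and $\alpha_s=0$ elsewhere. By (A.7), $\alpha$ is positive on $\mathcal T$ with probability tending to one. By construction it then satisfies the Karush–Kuhn–Tucker equations on $\mathcal T$.

For $s\notin\mathcal T$, the $s$th row of $\tilde B$ is $O_P(n^{-1/2})$. By (A.4), the derivative of RSS in $\alpha_s$ is

$$
O_P(\sqrt n)\,(|\hat\vartheta|+h^2|\hat\Delta|)=O_P(1+\lambda_n/\sqrt n)=o_P(\lambda_n).
$$

So $\alpha$ minimizes (2.1). All minimizers have the same RSS gradient, and hence vanish outside $\mathcal T$. As $H$ is positive definite, the minimizer is unique. This proves selection consistency.

If $t_n\to0$, then $B^{*\top}\hat B\to_PI$ and $A^{*\top}\hat B=\tilde\theta-\hat\vartheta+O_P(n^{-1})$. Now (2.4) follows from (A.8), Lemma A.1 and the identity

$$
\theta-(1-P_{\mathcal D})(1-\pi)\theta=P_{\mathcal D}\theta+\Lambda\theta=P_0\theta+\Lambda\theta^\perp .
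$$

*Step III: the BIC.* Up to an additive constant, the criterion is

$$
\log\{1+Q(\tilde B-\hat B)/\hat\sigma^2\}+n^{-1}\log n\sum_ld_l\hat q_l .
$$

At the reference penalty $\log n$, the selected model is correct and $Q=O_P(1/n)$. Any fit that omits a relevant predictor has $Q\ge h^2/C$, by (A.4). Any strictly larger model pays at least $n^{-1}\log n$ more in the second term. So, with probability tending to one, the BIC selects $\mathcal T$ and its $Q$ is at most the reference value.

For fits supported on $\mathcal T$, the quantity $Q(\Delta_\gamma+\Delta_0)$ equals $(\gamma+y)^\top H(\gamma+y)$ plus a constant. Therefore

$$
(\gamma_{\rm BIC}+y)^\top H(\gamma_{\rm BIC}+y)\le\Bigl(\frac{\log n}{2n}\Bigr)^2x^\top Hx .
$$

Since $H\succeq h^2I/C$, we get $|\gamma_{\rm BIC}+y|=O_P\{\log n/(nh^2)\}=o_P(n^{-1/2})$. The BIC fit and the reference fit thus differ by $o_P(n^{-1/2})$. ∎

**Proof of Theorem 2.2.** (1) Put $\rho=(\kappa-1)/(\kappa+1)$. Wielandt's inequality [7, Section 7.4] states that $|\langle a,b\rangle|\le\rho\|a\|\|b\|$ whenever $a$ and $b$ are Frobenius-orthogonal.

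Let $P_0x=0$ and $y=x-\pi x$. Then $\|\pi x\|^2=-\langle\pi x,y\rangle$ and $\|y\|^2=\|x\|^2+\|\pi x\|^2$. Hence $\|\pi x\|\le\rho\|y\|$, which gives

$$
\|\pi x\|^2\le\frac{\rho^2}{1-\rho^2}\|x\|^2=\frac{(\kappa-1)^2}{4\kappa}\|x\|^2. \tag{A.9}
$$

Now $\mathcal E$ is the squared Hilbert–Schmidt norm of $\Lambda$ on the complement of $\Theta_0$, and $\Lambda$ has rank $k$. The bound follows.

(2) This is (3.2).

(3) Split $W$ as in Example 3.1. The complement of $\Theta_0$ consists of the pairs $(-\Sigma_{11}^{-1}\Sigma_{12}y,y)$. So $\Sigma_{12}=0$ implies $\mathcal E=0$.

Suppose that $\mathcal E=0$ and $\Sigma_{12}\ne0$. Discard the irrelevant coordinates, so that $(B^*,A^*)$ is $q\times q$, and write $B_s^\top$ and $A_s^\top$ for the rows of its two parts. There is then a vector $r\ne0$ with $rx^\top\in\mathcal D$ for every $x\in\mathbb R^d$.

Let $J$ be any set of $d-1$ rows. Choose $v$ such that $B^*v$ vanishes exactly on $J$. Choose $x\ne0$ orthogonal to $v$, and $\gamma$ with $\mathcal L\gamma=rx^\top$. Then $\operatorname{diag}(\gamma)B^*v$ lies in the span of $B^*$ and vanishes on $J$, so it is a multiple of $B^*v$. Thus $\gamma$ is constant outside $J$. After subtracting that constant,

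$$
rx^\top=\sum_{s\in J}\gamma_sA_sB_s^\top .
$$

The vectors $B_s$, $s\in J$, are independent, so $r$ is a multiple of $A_s$ for some $s\in J$.

Every nonzero vector in the span of $B^*$ has at least $q-d+1\ge3$ nonzero entries. Hence any two rows of $A^*$ are independent, and $r$ determines $s$. Choosing $J$ to avoid this $s$ gives a contradiction. ∎

**Proof of Corollary 2.1.** By Theorem 2.1, the oracle property is equivalent to $\mathcal E=0$, which holds when $k=0$. Suppose $k>0$. Rank-one matrices supported in single groups span $\Theta_0$, so one of them, say $rx^\top$, lies outside $\mathcal D$. In Example 3.1, let one column of $F$ in that group be a small nonzero multiple of $r$. Then $\mathcal E>0$ by (3.1). ∎

The next lemma is the linearized form of the invariance of cross-ratios.

**Lemma A.3.** *Let $B^*$ be generic, let $\alpha$ vanish outside $\mathcal T$, and let $B=\operatorname{diag}(\alpha)\check B$. If $\varrho=|\theta(\check B)|+|\theta(B)|$ is small enough, then $\theta(B)\in\Theta_0$ and, uniformly in $\alpha$,*

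$$
(P_0-P_{\mathcal D})\theta(B)=\Lambda\theta(\check B)+O(\varrho^2).
$$

*Proof.* The first claim is immediate. For the second, we treat one group at a time. A group with $q_l=d_l$ contributes nothing to $\Theta_0$. In any other group, $\ker\mathcal L$ consists of the constant vectors.

We may take $\check B=B^*+A^*\check\theta$ and $|\alpha|=1$. Then $D=B^{*\top}B$ is bounded, and

$$
\mathcal L\alpha+A^{*\top}\operatorname{diag}(\alpha)A^*\pi\check\theta=\theta(B)D .
$$

So $\mathcal L\alpha=O(\varrho)$, and $\alpha$ is within $O(\varrho)$ of a constant vector on the relevant rows. After rescaling, $\alpha=\mathbf 1+O(\varrho)$ on those rows and $D=I+O(\varrho)$. The display becomes $\theta(B)=\pi\check\theta+\mathcal L\alpha+O(\varrho^2)$. Apply $P_0-P_{\mathcal D}$. ∎

**Proof of Theorem 2.3.** Under $P_{n,\delta}$ the regression function is $\mu+n^{-1/2}U^\top\delta\nabla G+O(n^{-1})$. The log likelihood ratio is therefore

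$$
\langle\delta,\xi_n\rangle-\|\delta\|^2/2+o_P(1).
$$

We use three standard consequences of this local asymptotic normality (van der Vaart [12, Chapters 6, 8 and 15]).

- *Contiguity.* Terms that are $o_P(1)$ remain so under $P_{n,\delta}$, and there $\xi_n$ converges in law to $\xi+\delta$.
- *Convolution.* Let $T_n$ take values in a subspace of $\Theta$, and let $T_n-\delta$ have the same limit law for all $\delta$ in that subspace. Then this is the law of a standard normal element of the subspace plus an independent term.
- *Power.* If $\liminf P_{n,\delta}(E_n)\ge\bar\Phi(z)$ for events $E_n$, then $\liminf P(E_n)\ge\bar\Phi(z+\|\delta\|)$.

Put $X_n=\sqrt n\,\theta(\check B)$, which is tight in both parts. On the event $n\|\theta(B_n)\|^2\le b$ we may apply Lemma A.3. This gives

$$
\min\{n\|\theta(B_n)\|^2,b\}\ge\min\{\|\Lambda X_n\|^2,b\}-o_P(1). \tag{A.10}
$$

(1) By convolution and (A.10),

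$$
R(B_n)\ge E\|\Lambda\xi\|^2=E\|(P_0-P_{\mathcal D})\xi\|^2+E\|\Lambda\xi^\perp\|^2=k+\mathcal E .
$$

Suppose also that $B_n$ is regular along $\Theta_0$, with limit $T$. Lemma A.3 gives $E\|(P_0-P_{\mathcal D})T\|^2\ge k+\mathcal E$. Convolution in $\Theta_0$ gives $E\|P_{\mathcal D}T\|^2\ge m_0-k$. Add the two bounds.

(2) We use a two-point argument in the manner of Bickel [1] and Brown and Low [4]. Let $\omega$ be the operator norm of $\Lambda$, attained at a unit vector $v$. Then $\|\Lambda x\|\ge\omega|\langle v,x\rangle|$ for all $x$. Since $\Lambda$ has rank $k$, we also have $\omega^2\ge(k+\mathcal E)/k$.

Take $\delta=(\sqrt M+2)v$ and $E_n=\{\langle v,X_n\rangle>1\}$. By Markov's inequality,

$$
\liminf P_{n,\delta}(E_n)\ge1-\frac M{(1+\sqrt M)^2}\ge\frac1{1+\sqrt M}\ge\bar\Phi\bigl[\{2\log(1+\sqrt M)\}^{1/2}\bigr].
$$

The power bound gives $\liminf P(E_n)\ge\psi(M)$. Then (A.10) yields $R(B_n)\ge\omega^2\psi(M)$.

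Finally, suppose that $B_n$ has the oracle property. By Lemma A.3, $\Lambda X_n=(P_0-P_{\mathcal D})\xi_n+o_P(1)$. Let $P_0\delta=0$. By contiguity, $\Lambda(X_n-\delta)$ converges under $P_{n,\delta}$ to $(P_0-P_{\mathcal D})\xi-\Lambda\delta$. Hence $\|\Lambda\delta\|^2\le\omega^2M$. This holds for all $\delta$ in a linear space, so $\Lambda$ vanishes on that space and $\mathcal E=0$. ∎

**Proof of Proposition 2.1.** Part 1 follows from Lemma A.1, Theorem 2.1 and contiguity.

(2) With probability tending to one, the selected set is $\mathcal T$. Then $\Delta^\circ=\tilde B-B^\circ$ minimizes $Q$ over the coordinates $(D,\vartheta)$ with $D$ free and $\vartheta\in A^{*\top}\tilde B+\Theta_0$.

Comparison with $\Delta_0$ and (A.4) give $\vartheta=O_P(n^{-1/2})$. Stationarity in $D$ gives $Q(B^*D)=-Q(B^*D,A^*\vartheta)$, so $|D|\le C|\vartheta|$ by (A.4). Stationarity in $\vartheta$ and Lemma A.2 give $P_0\vartheta=o_P(n^{-1/2})$. Hence $\sqrt n\,\vartheta=\xi_n^\perp+o_P(1)$, which proves the oracle property.

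(3) We soft-threshold toward $B^\circ$. Put

$$
T_n^2=\frac{nQ(\Delta^\circ)}{2\hat\sigma^2}=\|\xi_n^\perp\|^2+o_P(1),\qquad\check B=\tilde B-\min(1,r/T_n)\Delta^\circ .
$$

Then

$$
\sqrt n\,\theta(\check B)=P_0\xi_n+(1-r/\|\xi_n^\perp\|)_+\,\xi_n^\perp+o_P(1).
$$

This is within $r+o_P(1)$ of $\xi_n$, so contiguity gives the bound on $M(\check B)$. Let $\alpha$ be the indicator of the selected set. Then $\theta(B_n)=\pi\theta(\check B)$ with probability tending to one. The risk bound follows from (A.9) and the independence of $P_0\xi$ and $\xi^\perp$. ∎

**Proof of Theorem 2.4.** Part 3 follows from (2.4). We prove the others in the order 4, 1, 2.

(4) The case $t<\tau_*$ is covered by Steps I and II of the proof of Theorem 2.1. If $t=\infty$, the gradient of RSS at $\alpha=0$ is $O_P(nh^2)=o_P(\lambda_n)$ by (A.4). Hence $\hat\alpha=0$ with probability tending to one.

Let $0<t<\infty$. Comparison with $\alpha=\mathbf 1$ gives $\sum_s|\hat\alpha_s|\le p$ and $Q(\tilde B-\hat B)=O(h^2)$. By (A.4), on each component $J$ the vector $\hat\alpha$ is within $O_P(h)$ of a constant $a_J$. Write $\tau_J$ for the common value of $\tau_s$ on $J$.

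Subtract $\operatorname{RSS}(\tilde B)$ from (2.1) and divide by $nh^2$. By Lemma A.2 and (A.6), the result at $\hat\alpha$ is at least

$$
\sum_J|J|\{\tau_J(1-a_J)^2+2t|a_J|\}+o_P(1).
$$

Equality holds for any fixed vector that is constant on components and zero outside $\mathcal T$. Strict convexity gives $a_J\to_P(1-t/\tau_J)_+$.

Now let $\tau_J<t$. If no predictor in $J$ is dropped, summing the optimality equations over $J$ gives

$$
t_n\sum_{s\in J}\operatorname{sgn}(\hat\alpha_s)=h^{-2}Q(\Delta_{\mathbf 1_J},\tilde B-\hat B)=|J|\tau_J+o_P(1).
$$

The probability of this tends to zero unless $|J|\tau_J/t$ is an integer. That happens for only finitely many $t>\tau_J$.

(1) Pass to subsequences along which $t_n\to t$. If $t>0$, part 4 shows that $\hat B$ does not converge to $B^*$. If $t=0$, then (A.7) shows that $\hat B-B^*=O_P(n^{-1/2})$ exactly when $t_n=O(n^{-1/2})$.

(2) In coordinates, Lemmas A.1 and A.2 involve only the $(Z_j,W_j,Y_j)$. They therefore hold for any sequence $(B^*,A^*)$. Define $H$, $x$, $y$ and $\hat\gamma$ as before. By (A.4) and the bound on the rows, $H\succeq h^2I/C$. Thus

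$$
x^\top Hx\le Ch^{-2},\qquad y^\top Hy\le Q(\Delta_0)=O_P(1/n).
$$

With $r_n=n^{-1/2}+\lambda_n/(nh)$, it follows that $Q(\hat\Delta)=O_P(r_n^2)$ and $\hat\gamma=O_P(r_n/h)=o_P(1)$. By the Cauchy–Schwarz inequality for $Q$, the derivative of RSS in an irrelevant factor is $O_P(\sqrt n\,r_n)=o_P(\lambda_n)$. So the candidate is again the unique minimizer, and (A.4) gives $\theta(\hat B)=O_P(r_n)$.

It remains to verify (3.3). In Example 3.2, write $\gamma=(a+hz,\,a-hz,\,a')$. Then

$$
\mathcal L\gamma=\bigl(hz\cos h,\ (a'-a)\sin h\cos h\bigr),\qquad D_\gamma\to\operatorname{diag}(a,a').
$$

By Lemma A.2, the quadratic form $h^{-2}Q(\Delta_\gamma)$ converges in probability to

$$
2z^2+2(a-a')^2+a^2+a'^2 .
$$

The vector $\hat\gamma$ minimizes $h^{-2}Q(\Delta_\gamma)-2t_n(2a+a')$. Hence $(a,a',z)/t_n\to_P(8/5,\,7/5,\,0)$, and $|\mathcal L\hat\gamma|=\{1+o_P(1)\}ht_n/5$. Since $ht_n/5=\lambda_n/(10nh)$, this proves (3.3). ∎
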